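\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hyp}{Hypothesis}[section]
\newtheorem*{ocp}{Optimal Control Problem}
\newtheorem*{lp}{Limit Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Y}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title[Minimum time evolution in a chemostat model]{Minimum time evolution of a new trait in a chemostat model: sharp small-mutation asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the minimum time problem of Alvarez-Latuz, Bayen and Coville for a trait-structured chemostat with Monod kinetics, when no trait of the inoculum meets the target. In any dimension, for any $C^2$ half-saturation function and any non-critical threshold, we prove that the minimal time is equivalent to $\Theta/\sqrt\alpha$ as the mutation rate $\alpha$ vanishes. The constant $\Theta$ is the value of a two-level variational problem on ancestral lineages. For a rich enough feed, we solve this problem and identify the limit of the optimal substrate profiles in two regimes. For a scalar trait and a single fitness peak satisfying a curvature bound, $\Theta$ is an explicit integral, and the substrate must follow the half-saturation constant of the ancestors of the final population. To escape from a local peak, in any dimension, the culture must be starved while these ancestors are in the valley, and otherwise fed according to a geometric mean law. Finally, a fixed auxostat is asymptotically within a factor $3$ of the optimum on a single scalar peak, whereas across a valley all fixed auxostats and constant dilution rates can be slower by an arbitrarily large factor.
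\end{abstract}

\maketitle

\section{Introduction}

\subsection{General context}
The operator of a chemostat acts on evolution through the dilution rate, which sets the substrate level and hence the selection pressure. Alvarez-Latuz, Bayen and Coville \cite{ABC} formulated this as a control problem for the system
\begin{equation}\label{main}
\begin{dcases}
\partial_t f=(\mu(s(t),z)-u(t))f+\alpha\Delta_z f &\text{for } t>0,\ z\in\Omega,\\
\dot s=-\int_\Omega\mu(s(t),z)f(t,z)\,dz+u(t)(s_{in}-s(t)) &\text{for } t>0,\\
\partial_{\vec n}f=0&\text{for } t>0,\ z\in\partial\Omega,\\
s(0)=s_0,\quad f(0,\cdot)=f_0,
\end{dcases}
\end{equation}
with the Monod kinetics
\[
\mu(s,z)=\frac{\bar\mu s}{r(z)+s}.
\]
Here $f$ is the density of cells of trait $z$, $s$ is the substrate, $u$ is the dilution rate and $\alpha>0$ is the mutation rate. The aim is to lower, as fast as possible, the mean half-saturation constant
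\[
\K[f]:=\frac{\int_\Omega r f\,dz}{\int_\Omega f\,dz}.
\]
It is shown in \cite{ABC} that \eqref{main} is well posed, that auxostat feedbacks stabilize it, and that a time-optimal control exists if $\alpha$ is small and $f_0$ is bounded below near a fittest trait. The value of the minimal time and the form of the optimal control are left open. Auxostats and constant controls are compared numerically with each other, but their distance to the optimum is unknown.

We address these questions, at leading order as $\alpha\downarrow0$, in the situation where mutation is indispensable: the desired traits are absent from the inoculum.

\subsection{Related models}
For finitely many species, time-optimal selection was studied by Bayen and Mairet with the Pontryagin principle \cite{BM14,BM17}. With two species, the singular arc is the substrate level that maximizes the difference of the growth rates. Other optimization problems for evolving populations concern integro-differential models without mutation \cite{PCLT}, the stochastic dynamics of a mean phenotype \cite{NE}, and staircase antibiotic landscapes \cite{MSM}.

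The small-mutation limit of selection-mutation equations is described by Hamilton--Jacobi equations \cite{DJMP,PB}. Its probabilistic derivation, which we follow in Section~\ref{sec-lower}, is due to Champagnat and Henry \cite{CH}, after Freidlin \cite{Fr}. The interpretation of the optimal paths as ancestral lineages comes from Forien, Garnier and Patout \cite{FGP}; see also \cite{CHMT}. Time-dependent environments are treated in \cite{FM,CEM}, and valley crossing in a periodic environment in \cite{EK}. The idea that weak selection helps a population to leave a peak goes back to Wright \cite{Wr}. In these works the environment is prescribed or generated by the population. To our knowledge, the limit has not been optimized over all environments that a control can produce.

\subsection{A minimum time problem for an absent trait}
Let $\U$ be the set of measurable functions $u:\R_+\to[0,u_{max}]$. Given a threshold $k_0$, define the entry time and the reach-and-stay time of $u\in\U$ by
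\[
t^e_\alpha(u):=\inf\{t\ge0\mid \K[f(t)]\le k_0\},\qquad
t_\alpha(u):=\inf\{t\ge0\mid \K[f(t')]\le k_0\ \text{for all } t'\ge t\}.
\]
\begin{ocp}
Determine the behavior as $\alpha\downarrow0$ of $T_\alpha:=\inf_{\U}t_\alpha$ and $T^e_\alpha:=\inf_\U t^e_\alpha$. Describe the \emph{asymptotically optimal} families $(u_\alpha)$ in $\U$, that is, those with $t_\alpha(u_\alpha)/T_\alpha\to1$.
\end{ocp}
The quantity $T_\alpha$ is the minimal time of \cite{ABC}. Any family of exact optimal controls is asymptotically optimal.

\subsection{Notation and assumptions}
\begin{itemize}
\item We write $\mu_k(s):=\bar\mu s/(k+s)$, $r_0:=\min r$ and $r_1:=\max r$. The set $S\subset\bar\Omega$ is the support of the measure $f_0\,dz$, and $\rho:=\min_S r$.
\item We set $\eps:=\sqrt\alpha$. The slow time is $\tau=\eps t$, and $\hat s(\tau):=s(\tau/\eps)$.
\item $\Y$ is the set of relaxed substrate profiles, that is, of measurable families $\nu=(\nu_\tau)_{\tau\ge0}$ of probability measures on $[0,s_{in}]$, with weak-$*$ convergence on bounded intervals. A function $\sigma$ is identified with $(\delta_{\sigma(\tau)})_\tau$. A \emph{step function} has finitely many jumps and values in $(0,s_{in})$.
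\item The space $\Y$ is compact and metrizable, and step functions are dense in it. If $\sigma_n\to\nu$ and $\nu_\tau=\delta_{\sigma(\tau)}$ on a bounded measurable set $E$, then $\sigma_n\to\sigma$ in $L^1(E)$. These facts are classical \cite{Wa}.
\item On a \emph{bang arc}, $u=0$ or $u=u_{max}$. On an \emph{auxostat arc} with set-point $\sigma$, one has $s=\sigma$ and $u=(s_{in}-\sigma)^{-1}\int_\Omega\mu(\sigma,z)f\,dz$.
\item The letter $C$ denotes constants independent of $\alpha$ and $t$.
\end{itemize}

\begin{hyp}\label{h1}
$\Omega\subset\R^d$ is a bounded $C^\infty$ domain and $r\in C^2(\bar\Omega)$ is positive. The initial data do not depend on $\alpha$, with $s_0\in(0,s_{in})$ and $f_0\in L^1(\Omega)$ nonnegative and nonzero. Moreover $u_{max}\ge\mu_{r_0}(s_{in})$ and
\[
r_0<k_0<\rho .
\]
\end{hyp}
By \cite[Theorem 1.1]{ABC}, each $u\in\U$ gives a unique global solution, with $s\in[0,s_{in}]$ and $f\in C(\R_+,L^1)$ positive for $t>0$.

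We call $k_0$ \emph{non-critical} if every $z\in\bar\Omega$ with $r(z)=k_0$ is the origin of a $C^1$ curve $c:[0,1]\to\bar\Omega$ with $(r\circ c)'(0)<0$.

\subsection{Overview of the contribution and organization}

\subsubsection{Convergence results}
Let $\Gamma_T$ be the set of $H^1$ paths $\gamma:[0,T]\to\bar\Omega$ with $\gamma(0)\in S$. For $\nu\in\Y$, set
\[
V_\nu(\tau,z):=\int\mu(s,z)\,d\nu_\tau(s),\qquad
J^T_\nu(\gamma):=\int_0^T\Big(V_\nu(\tau,\gamma)-\frac{|\dot\gamma|^2}{4}\Big)d\tau,\qquad
W_\nu(T):=\max_{\Gamma_T}J_\nu^T .
\]
The maximizers are called \emph{dominant lineages} at time $T$. The pair $(\nu,\gamma)$ is \emph{successful} at time $T$ if $\gamma$ is dominant and $r(\gamma(T))\le k_0$. We then also say that $\nu$ is successful.

\begin{lp}
Find the least time $\Theta(k_0)$ at which a successful pair exists. A pair that is successful at this time is called \emph{optimal}.
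\end{lp}
The problem has two levels: the operator chooses $\nu$, and selection then chooses $\gamma$. The function $\Theta$ is nonincreasing, and $\Theta(k_0^-)$ denotes its left limit. Let $L$ be the geodesic distance in $\bar\Omega$ from $S$ to $\{r=r_0\}$, and let $g_0:=\max_{[0,s_{in}]}(\mu_{r_0}-\mu_{k_0})$.

\begin{theorem}\label{th-limit}
Under Hypothesis \ref{h1}, an optimal pair exists and
\begin{equation}\label{chain}
0<\Theta(k_0)\le\liminf_{\alpha\to0}\sqrt\alpha\,T^e_\alpha\le\limsup_{\alpha\to0}\sqrt\alpha\,T_\alpha\le\Theta(k_0^-)\le\frac{L}{\sqrt{g_0}} .
\end{equation}
The equality $\Theta(k_0^-)=\Theta(k_0)$ holds for all but countably many $k_0$, and for every non-critical $k_0$. When it holds:
\begin{enumerate}
\item[(a)] $\sqrt\alpha\,T_\alpha$ and $\sqrt\alpha\,T_\alpha^e$ both converge to $\Theta(k_0)$;
\item[(b)] for each $\eta>0$ and all small $\alpha$, some concatenation $u_\alpha\in\U$ of bang and auxostat arcs satisfies $\sqrt\alpha\,t_\alpha(u_\alpha)\le\Theta(k_0)+\eta$, with set-points and a bound on the number of arcs that do not depend on $\alpha$;
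\item[(c)] for any asymptotically optimal family, every limit point of $\hat s_\alpha$ in $\Y$ belongs to an optimal pair.
\end{enumerate}
\end{theorem}
No concavity is assumed, so $r$ may have many local minima and the dominant trait may jump. By (a), staying in the target forever costs nothing at leading order. The next result shows that only two kinds of arcs are needed in the limit.

\begin{proposition}\label{pr-structure}
Under Hypothesis \ref{h1}, there is an optimal pair $(\nu,\gamma)$ such that, for a.e.\ $\tau\le\Theta(k_0)$, either $\nu_\tau=\delta_{\sigma(\tau)}$ with $\sigma(\tau)\ge r(\gamma(\tau))$, or $\nu_\tau$ is supported in $\{0,s_{in}\}$.
\end{proposition}
Both statements are proved in Sections \ref{sec-lower} and \ref{sec-upper}.

\subsubsection{Results for a single fitness peak}
\begin{hyp}\label{h2}
$\Omega=(a,b)$, and there is $z_*\in(a,b]$ such that $r'<0$ on $[a,z_*)$, $r'>0$ on $(z_*,b]$ and $z_0:=\max S<z_*$.
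\end{hyp}
In this case $\rho=r(z_0)$ and $k_0$ is non-critical. Let $z_1\in(z_0,z_*)$ be the point where $r(z_1)=k_0$, and set
\[
B:=\int_{z_0}^{z_1}\frac{dz}{\sqrt{\bar\mu\log(r(z)/k_0)}},\qquad
\Lambda:=\max_{[r_0,\rho]\times[z_0,z_*]}\partial_{zz}\mu .
\]

\begin{theorem}\label{th-peak}
Suppose that Hypotheses \ref{h1} and \ref{h2} hold, that $s_{in}>\rho$, and that $8\Lambda B^2<\pi^2$. Then
\[
\lim_{\alpha\to0}\sqrt\alpha\,T_\alpha=B .
\]
Let $\gamma:[0,B]\to[z_0,z_1]$ solve $\dot\gamma=\sqrt{\bar\mu\log(r(\gamma)/k_0)}$ with $\gamma(0)=z_0$. Every asymptotically optimal family satisfies
\[
\hat s_\alpha\longrightarrow r\circ\gamma\quad\text{in }L^1(0,B).
\]
No family of constant controls is asymptotically optimal.
\end{theorem}
The optimal substrate thus decreases strictly from $\rho$ to $k_0$, and there is no stationary turnpike. It makes the ancestors of the final population grow at the rate $\bar\mu/2$.

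\begin{remark}
The condition $8\Lambda B^2<\pi^2$ holds for every $k_0$ if the affinity $1/r$ is concave, since then $\Lambda\le0$. It holds for every $r$ if $k_0$ is close to $\rho$. It also holds, after reversing the $z$-axis, for the parameters simulated in \cite{ABC} ($\Omega=(1,3)$, $r(z)=z$, $\bar\mu=1$, $k_0=1.5$, $s_{in}=35$) if the inoculum has support $[2,3]$. There $\Lambda=1/4$ and $B\le2$; the value is $B\approx1.78$.
\end{remark}
The proof is given in Section \ref{sec-peak}, together with a finite-dimensional reduction for concave affinities in $\R^d$.

\subsubsection{Valley crossing results}
Let $A:=\{z\in\bar\Omega\mid r(z)<\rho\}$ be the set of traits that are fitter than the whole inoculum.
\begin{hyp}\label{h3}
One has $S\cap\bar A=\emptyset$ and $s_{in}>\rho$.
\end{hyp}
The best traits of the inoculum are then local fitness peaks. Define $G$ and $\Theta_v\ge0$ by
\begin{equation}\label{quot}
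G:=\bar\mu\,\frac{(\sqrt\rho-\sqrt r)_+}{\sqrt\rho+\sqrt r},\qquad
\Theta_v^2:=\inf\left\{\frac{\int_0^1|\dot c|^2}{4\int_0^1G(c)}\ \middle|\ c\in\Gamma_1,\ \int_0^1G(c)>0\right\}.
\end{equation}

\begin{theorem}\label{th-valley}
Suppose that Hypotheses \ref{h1} and \ref{h3} hold. The infimum in \eqref{quot} is attained, and the infimum $k_v$ of $r(c(1))$ over the minimizers satisfies $k_v<\rho$. If $k_0\in(k_v,\rho)$, then
\[
\lim_{\alpha\to0}\sqrt\alpha\,T_\alpha=\Theta_v .
\]
For such $k_0$ and any asymptotically optimal family, every sequence $\alpha_n\to0$ has a subsequence along which
\[
\hat s_{\alpha_n}\to0\ \text{ in }L^1(\{r\circ\gamma>\rho\}),\qquad
\hat s_{\alpha_n}\to\sqrt{\rho\; r\circ\gamma}\ \text{ in }L^1(\{r\circ\gamma<\rho\}),
\]
where $\gamma=c(\cdot/\Theta_v)$ for some minimizer $c$.
\end{theorem}
This is proved in Section \ref{sec-valley}. The geometric mean is the singular level of \cite{BM14} for two species, which here are the resident and the current ancestor.

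\subsubsection{Comparison with auxostats and constant controls}
Call a family $(u_\alpha)$ in $\U$ \emph{steady} if every $u_\alpha$ is constant in time, or if $\hat s_\alpha$ converges in $\Y$ to a constant. The second case includes the auxostat $u=(s_{in}-\sigma)^{-1}\int_\Omega\mu(s,z)f\,dz$ with fixed $\sigma\in(0,s_{in})$, when it is admissible. Indeed, with $m:=\int_\Omega f$, it gives $\dot s=(\sigma-s)u$ and $\dot m=(s_{in}-\sigma-m)u$, so $s\to\sigma$ at a rate independent of $\alpha$.

\begin{theorem}\label{th-steady}
Suppose that Hypothesis \ref{h1} holds.
\begin{enumerate}
\item[(i)] Assume Hypothesis \ref{h2} and $s_{in}>2k_0$. There are controls $u_\alpha\in\U$, made of at most two bang arcs of bounded duration followed by one auxostat arc with a fixed set-point, such that $\limsup_{\alpha\to0}t_\alpha(u_\alpha)/T_\alpha\le3$.
\item[(ii)] Assume Hypothesis \ref{h3}. Let $\delta:=\rho/r_0-1$, and let $D$ be the infimum of $\int_0^1\sqrt{(1-\rho/r(c))_+}\,|\dot c|$ over $c\in\Gamma_1$ with $c(1)\in\bar A$. Every steady family satisfies
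\[
\liminf_{\alpha\to0}\sqrt\alpha\,t^e_\alpha(u_\alpha)\ge\frac{2D}{\delta\sqrt{\bar\mu}} .
\]
\end{enumerate}
Moreover, for each $R>0$ there are data with $d=1$, satisfying Hypotheses \ref{h1} and \ref{h3}, for which every steady family has $\liminf_{\alpha\to0}t^e_\alpha(u_\alpha)/T_\alpha\ge R$.
\end{theorem}
The proof occupies Section \ref{sec-steady}. In the example given there, steady controls need a slow time at least of order $\delta^{-1}$, while the optimum is $O(\delta^{-1/2})$.

\section{Lower bound on the minimal time}\label{sec-lower}

\subsection{Reformulation of the state equation}
As in \cite{ABC}, we use the quantities
\[
m:=\int_\Omega f\,dz,\qquad M:=s+m-s_{in},\qquad \tilde f:=e^{\int_0^tu}f,\qquad\tilde m:=\int_\Omega\tilde f\,dz .
\]
One has $M(t)=M(0)e^{-\int_0^tu}$, so $m\le s_{in}+|M(0)|$. Also $\K[\tilde f]=\K[f]$ and $\partial_t\tilde f=\alpha\Delta\tilde f+\mu(s,z)\tilde f$, so $\tilde m$ is nondecreasing.

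Let $X^\eps$ be the normally reflected Brownian motion in $\bar\Omega$ with generator $\eps\Delta$ and initial law $f_0\,dz/m(0)$. For $\chi\in C(\bar\Omega)$, the Feynman--Kac formula reads
\begin{equation}\label{FK}
\int_\Omega\chi\,\tilde f(T/\eps,z)\,dz=m(0)\,\mathbb E\Big[\chi(X_T^\eps)\exp\Big(\frac1\eps\int_0^T\mu(\hat s(\tau),X^\eps_\tau)\,d\tau\Big)\Big].
\end{equation}
For each $\bar T$, the laws of $X^\eps$ on $C([0,\bar T],\bar\Omega)$ satisfy a large deviation principle with speed $1/\eps$ and good rate function
\[
I(\gamma)=\frac14\int_0^{\bar T}|\dot\gamma|^2\quad\text{if }\gamma\in\Gamma_{\bar T},\qquad I(\gamma)=+\infty\quad\text{otherwise}.
\]
This is the theorem of Anderson and Orey \cite{AO} with a random starting point. We recall why it holds. The process is the image of $X_0^\eps$ and of an independent Brownian motion of variance $2\eps$ by the Skorokhod map, which is continuous \cite{LS}. The law of $X^\eps_0$ is fixed, so its rate function is $0$ on $S$ and $+\infty$ elsewhere. Schilder's theorem and the contraction principle \cite{DZ} then apply. Reflection does not lower the cost, because $\dot\gamma$ is tangent to $\partial\Omega$ at almost every contact time.

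\subsection{Asymptotics under arbitrary controls}
For a Lipschitz function $\phi$ on $\bar\Omega$, let
\[
W_\nu(T;\phi):=\max_{\gamma\in\Gamma_T}\big[J^T_\nu(\gamma)+\phi(\gamma(T))\big].
\]

\begin{lemma}\label{lem-laplace}
The maximum is attained, and it is continuous in $(\nu,T)\in\Y\times\R_+$. If $\alpha_n\to0$, $u_n\in\U$, $\hat s_n\to\nu$ and $T_n\to T\ge0$, then
\[
\eps_n\log\int_\Omega e^{\phi/\eps_n}\tilde f_n(T_n/\eps_n,z)\,dz\longrightarrow W_\nu(T;\phi).
\]
\end{lemma}
\begin{proof}
Fix $\bar T>T$, and define on $C([0,\bar T],\bar\Omega)$
\[
F_{\nu,T}(\gamma):=\int_0^TV_\nu(\tau,\gamma)\,d\tau+\phi(\gamma(T)).
\]
It is optimal to stay at rest after $T$, so $W_\nu(T;\phi)=\sup(F_{\nu,T}-I)$. Let $(\nu_n,T_n)\to(\nu,T)$. The functions $F_n:=F_{\nu_n,T_n}$ are uniformly bounded and uniformly Lipschitz, and they converge pointwise to $F:=F_{\nu,T}$. Hence they converge uniformly on the compact set $\{I\le R\}$, where $R:=1+2\sup_n\|F_n\|_\infty$. All the suprema can be restricted to this set. This proves the first claim.

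Now take $\nu_n=\hat s_n$. On the $\eta$-neighborhood of $\{I\le R\}$, we have $|F_n-F|\le C\eta+o(1)$. The complement has probability at most $e^{-(R-o(1))/\eps_n}$, so its contribution to $\mathbb E\,e^{F_n/\eps_n}$ and to $\mathbb E\,e^{F/\eps_n}$ is negligible. Since $\eta$ is arbitrary,
\[
\eps_n\log\mathbb E\,e^{F_n(X^{\eps_n})/\eps_n}-\eps_n\log\mathbb E\,e^{F(X^{\eps_n})/\eps_n}\to0 .
\]
By Varadhan's lemma \cite[Theorem 4.3.1]{DZ}, the second term tends to $\max(F-I)$. We conclude with \eqref{FK}.
\end{proof}

\begin{lemma}\label{lem-lower}
The set of $(\nu,T)$ such that $\nu$ is successful at time $T$ is closed and does not meet $\{T=0\}$. If, in Lemma \ref{lem-laplace}, $\K[f_n(T_n/\eps_n)]\le k_0$ for all $n$, then $\nu$ is successful at time $T$.
\end{lemma}
\begin{proof}
Take $\phi:=-(r-k_0)_+$. Success is equivalent to $W_\nu(T;\phi)=W_\nu(T)$. This is a closed condition, and it fails at $T=0$ because $k_0<\rho$.

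If $\K[f]\le k_0$, Markov's inequality shows that $\{r\le k_0+\eps\}$ carries at least a fraction $\eps/(k_0+\eps)$ of the mass. Therefore
\[
\frac{\eps}{e(k_0+\eps)}\,\tilde m\le\int_\Omega e^{\phi/\eps}\tilde f\,dz\le\tilde m .
\]
Lemma \ref{lem-laplace}, applied to $\phi$ and to $0$, gives $W_\nu(T;\phi)=W_\nu(T)$.
\end{proof}

\section{Reaching the target and staying in it}\label{sec-upper}

\subsection{Tracking by bang and auxostat arcs}
\begin{lemma}\label{lem-track}
Let $\sigma$ be a step function with jumps $\tau_1<\dots<\tau_N$, and let $\tau_0:=0$. For small $\alpha$ there is $u_\alpha\in\U$, made of at most $2N+3$ bang or auxostat arcs, such that $s(t)=\sigma(\eps t)$ outside the intervals $[\tau_j/\eps,\tau_j/\eps+C]$.
\end{lemma}
\begin{proof}
Let $\sigma^-$ and $\sigma^+$ be the extreme values of $\sigma$. Set $v:=\mu_{r_0}(\sigma^+)<u_{max}$ and $\kappa:=\frac12(s_{in}-\sigma^+)(1-v/u_{max})$. First apply $u_{max}$ until $|M|\le\kappa$. This takes a time $t_0$ independent of $\alpha$, and the bound persists. Afterwards, whenever $s\le\sigma^+$,
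\[
\int_\Omega\mu(s,z)f\,dz\le v(s_{in}-s+\kappa)\le u_{max}(s_{in}-s)-\kappa u_{max}.
\]
Thus the auxostat arcs are admissible, and $u=u_{max}$ raises $s$ to any higher set-point at speed at least $\kappa u_{max}$.

To reach a lower set-point, use $u=0$. Then $m$ is nondecreasing and $\dot s\le-\mu_{r_1}(\sigma^-)m$. At the start of such an arc, $m\ge m(0)e^{-u_{max}t_0}$ if the arc starts at $t_0$, and $m\ge s_{in}-\sigma^+-\kappa\ge\kappa$ if it starts from a set-point. Each transition therefore takes a bounded time.
\end{proof}

\subsection{A criterion for staying in the target}
Lemma \ref{lem-laplace} only concerns bounded slow times. To obtain an estimate for all times, we use the log-convexity of self-adjoint semigroups. It plays the role, at fixed $\alpha$, of the monotonicity in time known for the limit equation \cite{PB}.

\begin{lemma}\label{lem-stay}
Let $\nu\in\Y$ be equal to a constant $\sigma_*\in(0,s_{in})$ on $[T,+\infty)$. Suppose that, for some $T'>T$,
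\begin{equation}\label{crit}
W_\nu(T')-W_\nu(T)>(T'-T)\,\mu_{k_0}(\sigma_*).
\end{equation}
Then there is a step function whose controls from Lemma \ref{lem-track} satisfy $\limsup\eps\,t_\alpha(u_\alpha)\le T'$. If $\nu$ is a step function, one can take $\nu$ itself.
\end{lemma}
\begin{proof}
By density and continuity of $W$, we may assume that $\nu$ is a step function. Then $\hat s_\alpha\to\nu$. After increasing $T$ slightly, \eqref{crit} still holds and $s(t)=\sigma_*$ for $t\ge T/\eps$. Fix $0<k_1<k_2<k_3<k_0$ such that \eqref{crit} holds with $E:=\mu_{k_1}(\sigma_*)$ in place of $\mu_{k_0}(\sigma_*)$.

\smallskip\noindent\emph{Step 1: growth of the total mass.}
For $\alpha\le1$, the Neumann heat semigroup satisfies $\|e^{\alpha\Delta}\|_{L^1\to L^2}\le C\alpha^{-d/4}$ \cite[Section 2.4]{Da}. Since $\tilde f(t)\le e^{\bar\mu}e^{\alpha\Delta}\tilde f(t-1)$ and $\tilde m$ is nondecreasing,
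\begin{equation}\label{L1L2}
C^{-1}\tilde m(t)\le\|\tilde f(t)\|_2\le C\alpha^{-d/4}\tilde m(t)\qquad\text{for } t\ge1 .
\end{equation}
On $[T/\eps,+\infty)$, the density $\tilde f$ evolves under the self-adjoint operator $\alpha\Delta+\mu(\sigma_*,\cdot)$. By the spectral theorem, $\log\|\tilde f(t)\|_2$ is convex there. By \eqref{L1L2} and Lemma \ref{lem-laplace}, its mean slope between $T/\eps$ and $t_1:=T'/\eps$ exceeds $E$ for small $\alpha$. So its slope exceeds $E$ on all of $[t_1,+\infty)$, and \eqref{L1L2} gives
\begin{equation}\label{growth}
\tilde m(t')\le C\alpha^{-d/4}e^{-E(t-t')}\,\tilde m(t)\qquad\text{for } t_1\le t'\le t .
\end{equation}

\smallskip\noindent\emph{Step 2: decay of the unfit fraction.}
Choose $\psi\in C^2(\bar\Omega)$ with $\partial_{\vec n}\psi=0$, $\psi\le0$ on $\{r\le k_2\}$ and $\psi\ge1$ on $\{r\ge k_3\}$. It is obtained by applying the Neumann heat semigroup, for a short time, to a suitable affine function of $r$. Let $\chi:=\psi_+^{d+2}$ and $2\omega:=E-\mu_{k_2}(\sigma_*)>0$. By Young's inequality,
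\[
\alpha\Delta\chi\le C\alpha\,\psi_+^{d}\le\omega\chi+C\alpha^{1+d/2}.
\]
Since $\mu(\sigma_*,\cdot)\le E-2\omega$ where $\chi>0$, the function $y:=\int_\Omega\chi\tilde f\,dz$ satisfies
\[
\dot y=\int_\Omega\big(\alpha\Delta\chi+\mu(\sigma_*,z)\chi\big)\tilde f\,dz\le(E-\omega)y+C\alpha^{1+d/2}\tilde m\qquad\text{for }t\ge t_1 .
\]
Gr\"onwall's lemma and \eqref{growth} yield
\[
\K[f(t)]\le k_3+r_1\frac{y(t)}{\tilde m(t)}\le k_3+C\alpha^{-d/4}\big(e^{-\omega(t-t_1)}+\alpha^{1+d/2}\big).
\]
For small $\alpha$, this is at most $k_0$ for every $t\ge t_1+C|\log\alpha|$.
\end{proof}

\begin{lemma}\label{lem-extend}
Let $(\nu,\gamma)$ be successful at time $T$, with $\nu=\sigma_*\in(0,s_{in})$ on $[T,+\infty)$. If $r(\gamma(T))<k_0$, or if $k_0$ is non-critical, then \eqref{crit} holds for every $T'>T$.
\end{lemma}
\begin{proof}
If $r(\gamma(T))<k_0$, extend $\gamma$ by a constant. Otherwise, extend it by $c(\theta(\tau-T))$, where $c$ is the curve given by non-criticality and $\theta>0$ is small. Compared with the constant extension, this gains at least a positive multiple of $\theta$ in growth and costs $O(\theta^2)$.
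\end{proof}

\subsection{Proof of Theorem \ref{th-limit}}
Take $\nu=0$ on $[0,T)$ and $\nu=\sigma_*$ afterwards, so that $W_\nu(T)=0$. A path that reaches $\{r=r_0\}$ at time $T$ with constant speed and then stops gives
\[
W_\nu(2T)\ge T\mu_{r_0}(\sigma_*)-\frac{L^2}{4T}.
\]
Hence \eqref{crit} holds with $T'=2T$ as soon as $(2T)^2(\mu_{r_0}-\mu_{k_0})(\sigma_*)>L^2$. Lemma \ref{lem-stay} gives $\limsup\eps T_\alpha\le L/\sqrt{g_0}$. By compactness of $\Y$ and Lemma \ref{lem-lower}, an optimal pair exists and
\[
0<\Theta(k_0)\le\liminf\eps T^e_\alpha\le L/\sqrt{g_0}.
\]
This holds for every threshold, and $g_0$ is continuous in $k_0$. Hence $\Theta(k_0^-)\le L/\sqrt{g_0}$.

Next, take an optimal pair for a threshold $k\in(r_0,k_0)$, and set $\nu=s_{in}/2$ after time $\Theta(k)$. Lemmas \ref{lem-extend} and \ref{lem-stay} give $\limsup\eps T_\alpha\le\Theta(k)$, using the controls of Lemma \ref{lem-track}. This proves \eqref{chain}. When $\Theta(k_0^-)=\Theta(k_0)$, it also proves (a) and (b), and (c) follows from Lemma \ref{lem-lower}.

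A monotone function has at most countably many jumps. Finally, let $k_0$ be non-critical and let $T'>T:=\Theta(k_0)$. By Lemma \ref{lem-extend}, \eqref{crit} holds for some $\nu$. It remains true when $k_0$ is replaced by a nearby $k<k_0$. Lemmas \ref{lem-stay} and \ref{lem-lower} then give $\Theta(k)\le T'$. Thus $\Theta(k_0^-)=\Theta(k_0)$.\qed

\subsection{Proof of Proposition \ref{pr-structure}}
Let $(\nu,\gamma)$ be optimal. The lineage $\gamma$ remains dominant under any change of $\nu_\tau$ that does not increase $V_\nu(\tau,z)-V_\nu(\tau,\gamma(\tau))$ for any $z$.

Fix $\tau$ and let $R:=r(\gamma(\tau))$. We use the variable $y:=R/(R+s)\in[y_{in},1]$, where $y_{in}$ corresponds to $s=s_{in}$. With $\kappa:=r(z)/R-1>-1$, we have
\[
\mu(s,z)-\mu(s,\gamma(\tau))=\bar\mu\big(-\kappa\,q(y)+\kappa^2q(y)h(y)\big),\qquad q(y):=y(1-y),\quad h(y):=\frac{y}{1+\kappa y}.
\]
It is therefore enough to preserve $\bar q:=\int q\,d\nu_\tau$ without increasing $\int qh\,d\nu_\tau$, for all $\kappa$ at once. Note that $h'>0$ on $[0,1]$.

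\smallskip\noindent\emph{First case: $\bar q\le q(y_{in})$.}
Replace $\nu_\tau$ by $\theta\delta_{s_{in}}+(1-\theta)\delta_0$, where $\theta:=\bar q/q(y_{in})$. The new value of $\int qh$ is $\bar q\,h(y_{in})\le\int qh\,d\nu_\tau$.

\smallskip\noindent\emph{Second case: $\bar q>q(y_{in})$.}
Then $y_{in}<1/2$, and $\bar q=q(y_0)$ for a unique $y_0\in(y_{in},1/2]$. If $y_0=1/2$, then $\nu_\tau=\delta_R$ already. Otherwise, let $\xi:=h(y_0)+\bar q\,h'(y_0)/q'(y_0)>h(y_0)$. The function
\[
(1+\kappa y)\big[q(y)h(y)-\bar q\,h(y_0)-\xi(q(y)-\bar q)\big]
\]
is a polynomial of degree at most three. It has a double root at $y_0$ and is positive at $0$ and $1$, so it is nonnegative on $[0,1]$. Integrating the bracket gives $\bar q\,h(y_0)\le\int qh\,d\nu_\tau$. We replace $\nu_\tau$ by the Dirac mass at $R(1-y_0)/y_0\ge R$.

\smallskip
Both replacements are independent of $\kappa$ and measurable in $\tau$.\qed

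\section{Optimal control on a single fitness peak}\label{sec-peak}
Set $\ell:=\log r$. The key property of the Monod law is that no substrate level can make the selection gradient exceed $\bar\mu|\nabla\ell|/4$. More precisely,
\begin{equation}\label{grad}
\nabla_z\mu(s,z)=-\frac{\bar\mu}4\,\theta\,\nabla\ell(z),\qquad\theta:=\frac{4s\,r(z)}{(r(z)+s)^2}\in[0,1],
\end{equation}
and $\theta=1$ if and only if $s=r(z)$. We first replace dominance by its Euler--Lagrange equation, and then check global maximality. This scheme is known in economics as the first-order approach \cite{Ro}.

\subsection{A speed limit for dominant lineages}
Assume Hypothesis \ref{h2}. For $\gamma\in\Gamma_T$, the path
\begin{equation}\label{rearr}
\gamma^\uparrow(\tau):=\min\Big(z_*,\ z_0+\int_0^\tau(\dot\gamma)_+\Big)
\end{equation}
satisfies $r\circ\gamma^\uparrow\le r\circ\gamma$ and $|\dot\gamma^\uparrow|\le|\dot\gamma|$. Hence $J^T_\nu(\gamma^\uparrow)\ge J_\nu^T(\gamma)$ for every $\nu$.

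\begin{lemma}\label{lem-speed}
If $\nu$ is successful at time $T$, it has a nondecreasing dominant lineage $\gamma$ from $z_0$ to some $\bar z\in[z_1,z_*]$. Before the first time $T_1$ at which $\gamma=\bar z$, one has
\begin{equation}\label{speed}
\ddot\gamma=-2\partial_zV_\nu(\tau,\gamma),\qquad\dot\gamma^2\le\bar\mu\big(\ell(\gamma)-\ell(\bar z)\big).
\end{equation}
In particular,
\[
T\ge T_1\ge\mathcal B(\bar z):=\int_{z_0}^{\bar z}\frac{dz}{\sqrt{\bar\mu(\ell(z)-\ell(\bar z))}} .
\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{rearr}. Since $S$ has positive measure, $z_0>a$. So $\gamma$ lies in $\Omega$ on $(0,T_1)$ and solves the Euler--Lagrange equation there.

For small $\theta,\eta>0$, the path $\gamma-\theta(1-|\tau-T_1|/\eta)_+$ belongs to $\Gamma_T$. Differentiating at $\theta=0$, and using $\dot\gamma=0$ after $T_1$, we get $(\gamma(T_1)-\gamma(T_1-\eta))/\eta\le C\eta$. Thus $\dot\gamma(T_1^-)=0$. By \eqref{grad},
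\[
\dot\gamma(\tau)^2=4\int_\tau^{T_1}\partial_zV_\nu(\cdot,\gamma)\,\dot\gamma\le-\bar\mu\int_\tau^{T_1}\ell'(\gamma)\dot\gamma=\bar\mu\big(\ell(\gamma(\tau))-\ell(\bar z)\big).
\]
The bound on $T_1$ follows by separation of variables.
\end{proof}

\subsection{Proof of Theorem \ref{th-peak}}
The path $\gamma$ of the theorem satisfies $\ddot\gamma=\frac{\bar\mu}2\ell'(\gamma)$, $\gamma(B)=z_1$ and $\dot\gamma(B)=0$. We shall use Wirtinger's inequality: if $w$ vanishes at one end of an interval of length at most $B$, then
\begin{equation}\label{wirt}
\int\dot w^2\ge\frac{\pi^2}{4B^2}\int w^2 .
\end{equation}

\noindent\emph{Step 1: $\sigma:=r\circ\gamma$ is successful at time $B$.}
This profile takes its values in $[k_0,\rho]\subset[0,s_{in}]$. By \eqref{rearr}, it suffices to compare $\gamma$ with paths $\gamma+w$ in $[z_0,z_*]$ such that $w(0)=0$. Taylor's formula gives
\[
J^B_\sigma(\gamma+w)-J^B_\sigma(\gamma)\le\int_0^B\Big(\partial_z\mu(\sigma,\gamma)w-\frac{\dot\gamma\dot w}2\Big)+\int_0^B\Big(\frac\Lambda2w^2-\frac{\dot w^2}4\Big).
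\]
By \eqref{grad}, $\partial_z\mu(\sigma,\gamma)=-\ddot\gamma/2$, so the first integral vanishes. The second is nonpositive by \eqref{wirt}. Hence $\gamma$ is dominant.

\smallskip\noindent\emph{Step 2: $\mathcal B(\bar z)>B$ for $\bar z\in(z_1,z_*]$.}
Suppose that $\mathcal B(\bar z)\le B$. Then $\ell'(\bar z)<0$, since otherwise the integral diverges. The solution of $\ddot x=\frac{\bar\mu}2\ell'(x)$ starting at rest from $\bar z$ reaches $z_0$ at time $\mathcal B(\bar z)$. So $w(\tau):=x(\tau)-\gamma(B-\tau)$ satisfies $w(0)>0$ and $\dot w(0)=0$, and it vanishes at some $\tau_*\le B$.

A direct computation gives $\partial_{zz}\mu(s,z)=-\frac{\bar\mu}4\ell''(z)$ at $s=r(z)$. Hence $\frac{\bar\mu}2\ell''\ge-2\Lambda$ on $[z_0,z_*]$, and
\[
\int_0^{\tau_*}\dot w^2=-\int_0^{\tau_*}w\ddot w\le2\Lambda\int_0^{\tau_*}w^2<\frac{\pi^2}{4B^2}\int_0^{\tau_*}w^2 .
\]
This contradicts \eqref{wirt}. Steps 1 and 2 and Lemma \ref{lem-speed} give $\Theta(k_0)=B$. Theorem \ref{th-limit} then gives $\sqrt\alpha\,T_\alpha\to B$.

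\smallskip\noindent\emph{Step 3: uniqueness of the optimal profile.}
Let $\nu$ be successful at time $B$. In Lemma \ref{lem-speed} we must have $\bar z=z_1$, $T_1=B$, and equality in \eqref{speed}. So the lineage of that lemma is $\gamma$, and
\[
\partial_zV_\nu(\tau,\gamma)=-\ddot\gamma/2=-\tfrac{\bar\mu}4\ell'(\gamma)\quad\text{a.e.}
\]
Since $\ell'(\gamma)\ne0$, the equality case in \eqref{grad} gives $\nu_\tau=\delta_{r(\gamma(\tau))}$ a.e.\ on $(0,B)$. The convergence of $\hat s_\alpha$ now follows from Theorem \ref{th-limit}(c).

\smallskip\noindent\emph{Step 4: constant controls.}
Suppose that constants $u_\alpha$ are asymptotically optimal, with $u_\alpha\to u$ along a sequence. By Lemma \ref{lem-laplace}, $\eps\log m(\tau/\eps)\to W_\sigma(\tau)-u\tau$ for $\tau\le B$. Since $m$ is bounded and $W_\sigma(B)>0$, we get $u>0$. Hence $M(\tau/\eps)\to0$ and, along a subsequence, $m(\tau/\eps)\to s_{in}-\sigma(\tau)>0$ for a.e.\ $\tau$. It follows that $W_\sigma(\tau)=u\tau$ on $[0,B]$.

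As $\tau\to0$, the constant path $z_0$ shows that $u\ge\mu(\rho,z_0)=\bar\mu/2$. But $W_\sigma(B)=\bar\mu B/2-\frac14\int_0^B\dot\gamma^2$ gives $u<\bar\mu/2$, a contradiction.\qed

\subsection{Concave affinities in higher dimension}
The same idea reduces the limit problem to a minimum time problem in $\R^{2d}$ with one scalar control.

\begin{proposition}
Assume Hypothesis \ref{h1}. Suppose that $\Omega$ and $S\subset\Omega$ are convex, that $1/r$ is concave and constant on $\partial\Omega$, and that $s_{in}\ge r_1$. Then $\Theta(k_0)$ is the least $T$ for which there are $\gamma\in\Gamma_T$ and a measurable $\theta:[0,T]\to[0,1]$ with
\[
\ddot\gamma=\frac{\bar\mu}2\,\theta\,\nabla\ell(\gamma),\qquad\dot\gamma(0)\in N_S(\gamma(0)),\qquad\dot\gamma(T)=0,\qquad r(\gamma(T))\le k_0,
\]
where $N_S$ is the outward normal cone of $S$.
\end{proposition}
\begin{proof}
The set $\{r\le\max_Sr\}$ is a compact convex subset of $\Omega$. Projection onto it increases neither $r$ nor the speed of a path. Every successful $\nu$ therefore has a successful lineage in $\Omega$. By \eqref{grad}, its first-order conditions are the ones stated.

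Conversely, given $(\gamma,\theta)$, set $\nu_\tau:=\theta(\tau)\delta_{r(\gamma(\tau))}+(1-\theta(\tau))\delta_0$. Each $\mu(s,\cdot)$ is a concave nondecreasing function of $1/r$, hence concave. So $J_\nu^T$ is concave on the convex set $\Gamma_T$, and the first-order conditions imply dominance.
\end{proof}

\section{Optimal crossing of a fitness valley}\label{sec-valley}
This section proves Theorem \ref{th-valley}. Fix $z_0\in S$ with $r(z_0)=\rho$. We also write $z_0$ for the corresponding constant path.

\smallskip\noindent\emph{Step 1: the minimizers of \eqref{quot}.}
Admissible curves exist because $A\neq\emptyset$. They satisfy $\int|\dot c|^2\ge\operatorname{dist}(S,A)^2>0$ and $\int G(c)\le\bar\mu$, so $\Theta_v>0$. Along a minimizing sequence, the numerator is bounded and the denominator stays away from $0$. The direct method gives a minimizer $c$.

If $r(c(1))\ge\rho$, stop $c$ at a time where $G(c)$ is maximal. This strictly increases the denominator and does not increase the numerator, which is impossible. Hence $k_v<\rho$.

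\smallskip\noindent\emph{Step 2: comparison with the resident.}
The difference
\[
\mu(s,z)-\mu(s,z_0)=\frac{\bar\mu s(\rho-r(z))}{(r(z)+s)(\rho+s)}
\]
has maximum $G(z)$ over $s\in[0,s_{in}]$. It is attained at $\Sigma(z):=\sqrt{\rho\,r(z)}\,\mathbf 1_A(z)$, and only there if $r(z)\ne\rho$. For $\gamma\in\Gamma_T$, put $c:=\gamma(T\,\cdot)$. Then, for every $\nu$,
\begin{equation}\label{resident}
J^T_\nu(\gamma)-J_\nu^T(z_0)\le T\int_0^1G(c)-\frac1{4T}\int_0^1|\dot c|^2\le\Big(T-\frac{\Theta_v^2}T\Big)\int_0^1G(c).
\end{equation}
If $(\nu,\gamma)$ is successful, the left side is nonnegative and $\int G(c)>0$. Hence $T\ge\Theta_v$.

\smallskip\noindent\emph{Step 3: the bound is attained.}
Let $k_0\in(k_v,\rho)$, and let $c$ be a minimizer with $r(c(1))\le k_0$. Take $T=\Theta_v$, $\gamma=c(\cdot/T)$ and $\nu=\Sigma\circ\gamma$. By \eqref{resident}, no path has a larger value of $J^T_\nu$ than $z_0$. For $\gamma$, both inequalities in \eqref{resident} are equalities. So $\gamma$ is dominant.

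Thus $\Theta\equiv\Theta_v$ on $(k_v,\rho)$. In particular $\Theta(k_0^-)=\Theta(k_0)$, and Theorem \ref{th-limit} gives the limit of $\sqrt\alpha\,T_\alpha$.

Finally, every optimal pair $(\nu,\gamma)$ gives equality throughout \eqref{resident}. Hence $\gamma(\Theta_v\,\cdot)$ is a minimizer, and $\nu_\tau=\delta_{\Sigma(\gamma(\tau))}$ for a.e.\ $\tau$ with $r(\gamma(\tau))\ne\rho$. Theorem \ref{th-limit}(c) completes the proof.\qed

\section{Performance of auxostats and constant controls}\label{sec-steady}

\subsection{Proof of Theorem \ref{th-steady}(i)}
Apply Lemma \ref{lem-speed} at time $\Theta:=\Theta(k_0)$ to obtain $\gamma$, $\bar z$ and $T_1$. Set
\[
\sigma:=2r(\bar z)<s_{in},\qquad g(z):=\mu(\sigma,\bar z)-\mu(\sigma,z),\qquad T:=\int_{z_0}^{\bar z}\frac{dz}{\sqrt{g(z)}} .
\]

\noindent\emph{Step 1: $T\le3\Theta$.}
On $(0,T_1)$, put $q:=\dot\gamma^2/\bar\mu$ and $\lambda:=\ell(\gamma)-\ell(\bar z)$. By \eqref{speed}, $q\le\lambda$, so $e^\lambda-1\ge q+q^2/2$. Therefore
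\[
\frac{\dot\gamma^2}{g(\gamma)}=\frac{3q}2+\frac{9q}{2(e^\lambda-1)}\le\frac{3q}2+\frac9{2+q}\le\Big(\frac{11+q}5\Big)^2 .
\]
The last inequality is equivalent to $34+q(2q^2-27q+180)\ge0$. It holds because the quadratic factor has no real root.

The value of $J$ at a dominant lineage is nonnegative, so $\int_0^{T_1}q\le4\Theta$. It follows that
\[
T=\int_0^{T_1}\frac{\dot\gamma}{\sqrt{g(\gamma)}}\,d\tau\le\frac{11\Theta+4\Theta}5=3\Theta .
\]

\noindent\emph{Step 2: the constant $\sigma$ is successful at time $T$.}
Its dominant lineages are the minimizers of $Q(x):=\int_0^T(g(x)+\dot x^2/4)$. The path $\bar x$ solving $\dot x=2\sqrt{g(x)}$ from $z_0$ reaches $\bar z$ at time $T/2$. If it then stops, $Q(\bar x)=\int_{z_0}^{\bar z}\sqrt g\,dz$.

By \eqref{rearr}, some minimizer $x$ is nondecreasing from $z_0$ and stays in $[z_0,z_*]$. If $x(T)\ge\bar z$, we are done. Otherwise $h:=g(x(T))>0$, and
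\[
Q(x)\ge hT+\int_{z_0}^{x(T)}\sqrt{g-h}\,dz=\int_{z_0}^{\bar z}\Big(\frac h{\sqrt g}+\sqrt{(g-h)_+}\Big)dz\ge\int_{z_0}^{\bar z}\sqrt g\,dz .
\]
So $\bar x$ is also dominant, and $\sigma$ is successful.

By Lemmas \ref{lem-extend} and \ref{lem-stay}, the controls of Lemma \ref{lem-track} for the constant $\sigma$ satisfy $\limsup\eps\,t_\alpha(u_\alpha)\le T\le3\Theta$. Since $\eps T_\alpha\to\Theta$, the result follows.\qed

\subsection{Proof of Theorem \ref{th-steady}(ii)}
We may work along a sequence on which $\eps\,t^e_\alpha(u_\alpha)\to T<\infty$ and $\hat s_\alpha\to\nu$. By Lemma \ref{lem-lower}, $\nu$ is successful at time $T$.

Let $T_A\le T$ be the least time at which some dominant lineage has visited $\bar A$. This least time exists because dominant lineages are bounded in $H^1$ and $W_\nu$ is continuous. It is positive because $S\cap\bar A=\emptyset$. For $\tau<T_A$, dominant lineages stay in $\{r\ge\rho\}$. With $z_0$ as in Section \ref{sec-valley}, this gives
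\begin{equation}\label{before}
W_\nu(\tau)=\int_0^\tau V_\nu(\cdot,z_0)\qquad\text{for }\tau<T_A .
\end{equation}

\noindent\emph{Step 1: $\nu$ equals a constant $\sigma\in[0,s_{in}]$ on $(0,T_A)$.}
Only the case of constant controls needs a proof, and we may assume that $u_\alpha\to u$. In this step $f$, $m$ and $M$ are viewed as functions of $\tau$. By Lemma \ref{lem-laplace}, $\eps\log m(\tau)\to W_\nu(\tau)-u\tau$. This limit is nonpositive, since $m$ is bounded.

If $u=0$, then \eqref{before} forces $\nu=0$ on $(0,T_A)$. If $u>0$, then $M(\tau)\to0$ for $\tau>0$. If moreover $u>\mu_\rho(s_{in})$, then $m(\tau)\to0$ by \eqref{before}, so $\hat s_\alpha\to s_{in}$ on $(0,T_A)$.

In the remaining case, $u=\mu_\rho(\sigma)$ for some $\sigma\in(0,s_{in}]$. The function $y:=\log m$ satisfies
\[
\eps\frac{dy}{d\tau}=\mu_\rho(\hat s_\alpha)-u_\alpha-e_\alpha,\qquad
e_\alpha:=\frac1m\int_\Omega\big(\mu_\rho(\hat s_\alpha)-\mu(\hat s_\alpha,z)\big)f\,dz .
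\]
For $\tau<T_A$ we have $W_\nu(\tau;-\operatorname{dist}(\cdot,A))<W_\nu(\tau)$. By Lemma \ref{lem-laplace}, the fraction of the mass lying in $A$ tends to $0$. Hence the negative part of $e_\alpha$ tends to $0$ boundedly on $(0,T_A)$. Integrating the equation for $y$ and using \eqref{before}, we also get $\int_0^\tau e_\alpha\to0$. So $e_\alpha\to0$ in $L^1(0,\tau)$.

Since $|\hat s_\alpha-(s_{in}-m)_+|\le|M|$, it follows that
\[
\eps\frac{dy}{d\tau}=p(y)+o(1)\ \text{ in }L^1(0,\tau),\qquad p(y):=\mu_\rho\big((s_{in}-e^y)_+\big)-u .
\]
The function $p$ is bounded, is negative for large $y$, and satisfies $p(y)\ge-Ce^y$. Thus any primitive $P$ of $p$ is bounded above. Multiplying the equation by $p(y)$ gives
\[
\int_0^\tau p(y)^2=\eps\big[P(y(\tau))-P(y(0))\big]+o(1)\le o(1).
\]
Hence $\mu_\rho(\hat s_\alpha)\to u$ in measure, and $\hat s_\alpha\to\sigma$ in measure on $(0,T_A)$.

\smallskip\noindent\emph{Step 2: lower bound on $T_A$.}
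Since $\mu$ is a concave function of $1/r$,
\[
\mu(\sigma,z)-\mu_\rho(\sigma)\le\beta\Big(\frac\rho{r(z)}-1\Big),\qquad\beta:=\frac{\bar\mu\sigma\rho}{(\sigma+\rho)^2}\le\frac{\bar\mu}4 .
\]
Let $\gamma$ be a lineage that is dominant at time $T_A$ and visits $\bar A$. Then
\[
0\le J^{T_A}_\nu(\gamma)-J^{T_A}_\nu(z_0)\le\beta\delta T_A-\int_0^{T_A}\Big(\beta\Big(1-\frac{\rho}{r(\gamma)}\Big)_++\frac{|\dot\gamma|^2}4\Big)\le\beta\delta T_A-\sqrt\beta\,D .
\]
As $\gamma$ is not constant, the middle expression shows that $\beta>0$. Therefore
\[
T\ge T_A\ge\frac{D}{\delta\sqrt\beta}\ge\frac{2D}{\delta\sqrt{\bar\mu}},
\]
which proves (ii).\qed

\subsection{An arbitrarily large gain}
For $\theta\in(0,1/8)$, take
\[
\Omega=(0,2),\quad S=[0,\tfrac14],\quad\bar\mu=u_{max}=1,\quad s_{in}=2,\quad r(z)=1+z^2\big((z-1)^2-\theta\big),\quad k_0=1-\frac\theta2 .
\]
Then $\rho=1$, $A=\{|z-1|<\sqrt\theta\}$ and $1-4\theta\le r_0\le1-\theta$. So Hypotheses \ref{h1} and \ref{h3} hold, and $\delta\le8\theta$.

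On $[\frac14,\frac12]$ we have $r\ge1+\frac1{128}$, so $D\ge\frac1{48}$. Moreover $L\le2$ and $g_0\ge\mu_{r_0}(1)-\mu_{k_0}(1)\ge\theta/8$. By \eqref{chain} and part (ii), every steady family satisfies
\[
\limsup_{\alpha\to0}\sqrt\alpha\,T_\alpha\le\frac6{\sqrt\theta},\qquad
\liminf_{\alpha\to0}\sqrt\alpha\,t^e_\alpha(u_\alpha)\ge\frac1{192\,\theta}.
\]
Taking $\theta$ small proves the last assertion of Theorem \ref{th-steady}.\qed

\section{Concluding remarks and perspectives}
When the target has to be produced by mutation, the minimum time problem of \cite{ABC} reduces at leading order to a problem about lineages. In both regimes solved here, the optimal substrate is determined by the trait $\gamma$ of the ancestors of the final population:
\begin{itemize}
\item on a single peak, it equals $r(\gamma)$ (Theorem \ref{th-peak});
\item when leaving a local peak, it equals $0$ in the valley and $\sqrt{\rho\,r(\gamma)}$ beyond it (Theorem \ref{th-valley}).
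\end{itemize}

Outside these regimes, we characterize $\Theta$ but do not compute it. We do not estimate the next term in the expansion of $T_\alpha$, and we do not claim that the factor $3$ is sharp. The exact synthesis at fixed $\alpha$ is not addressed, nor is the case of an inoculum that already contains target traits.

Two features of \eqref{main} matter for applications. First, mutation continues when growth stops, and the starvation phase exploits this; mutation tied to cell division would lead to a different limit problem. Second, the model keeps track of arbitrarily rare lineages, which a finite population may lose \cite{HFOC}. Extending the optimal protocols to these two settings is a natural next step.

\end{document}
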